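\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{definition}{\sc Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\beta^{\circ}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\LARGE\bf One-step paths and an exact stability criterion for log-penalized regression with Gaussian design\par}

\vskip 1cm

\noindent Concave penalties are commonly fit by a short sequence of weighted lassos and tuned by an information criterion. Both practices presume a stable local minimum. This article determines when one can be had, for least squares with the log penalty, independent Gaussian covariates and errors, bounded coefficients, and $p/n$ tending to a positive constant. No sparsity is assumed. Call a point with bounded empirical fourth moment a \emph{well} if the objective grows quadratically around it, up to $o(n)$, over a ball of radius of order $\sqrt n$. Call an estimator \emph{steady} if it moves by $o(\sqrt n)$ under data jitter of relative size $n^{-1/2}$. We prove that every well found by a steady estimator is described by a solution of two scalar equations that satisfies three explicit inequalities. Where no such solution exists, no steady estimator finds a well, whatever its running time. When $\lim p/n>1$, this happens at all small penalties for every positive concavity. Conversely, every such solution yields a well. Along any curve of these solutions that starts at the lasso, a path of one-step estimators follows the wells to any given accuracy, with a number of steps independent of $n$. For all of these fits we obtain consistent degrees of freedom and a consistent estimate of prediction error.

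\section{Introduction}

A concave penalty keeps the sparsity of the lasso and removes much of its bias. The price is a nonconvex objective, so in practice one accepts the local solution that a cheap algorithm returns. The path of one-step estimators (POSE) of \citet{taddy} solves one weighted lasso per penalty level, with weights read from the previous fit. Taddy finds that its log-penalty version, the gamma lasso, predicts about as well as far more expensive solvers, and he tunes it with a heuristic for the degrees of freedom.

Both the algorithm and the tuning rule rest on a picture in which the fit sits at the bottom of a basin that moves gradually with the penalty and with the data. The picture is correct for the lasso. It is doubtful for subset selection, which is unstable under small changes to the data \citep{breiman}. Somewhere between the two it must break down. One would like to know where, and whether a better algorithm could get further.

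This article answers these questions for independent Gaussian covariates with $n$ proportional to $p$. The answer is given by two scalar equations and three inequalities; a solution that satisfies the inequalities is called \emph{regular}. With wells and steady estimators as in Definitions \ref{def:well} and \ref{def:steady}, we show that
\begin{itemize}
\item every regular solution describes a well, and POSE follows these wells along any curve of regular solutions that starts at the lasso. It agrees with the exact global minimizer whenever the solution uniquely minimizes a scalar potential (Theorem \ref{thm:path});
\item steady estimators find no other wells (Theorem \ref{thm:converse}). In explicit ranges of the penalty they find none at all (Corollary \ref{cor:none}); and
\item in both results, one scalar equation in the fitted coefficients gives the degrees of freedom, and generalized cross-validation is consistent (Corollary \ref{cor:df}).
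\end{itemize}
The second item is the main result. It places no limit on computation, and it covers polynomials in the data of any degree $o(n)$. One of the three inequalities is the condition of \citet{at}, familiar as the convergence condition for message passing. Here it turns out to constrain every steady procedure.

Section \ref{sec:setup} gives the model and the scalar equations. Section \ref{sec:path} reviews earlier work and analyzes POSE. Section \ref{sec:converse} proves the converse, and Section \ref{sec:select} treats penalty selection.

\section{Paths of one-step estimators under Gaussian design}
\label{sec:setup}

Let $y=X\bo+\eps$. The $n\times p$ matrix $X$ has independent $N(0,1/n)$ entries and columns $\chi_j$, and $\eps\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. We let $n\to\infty$ with $p/n\to\alpha\in(0,\infty)$. The entries of $\bo$ are nonrandom and uniformly bounded, and their empirical law converges to that of a variable $B$. In this scaling the signal-to-noise ratio is of order one, coefficient vectors have length of order $\sqrt n$, and objectives are of order $n$. We write $\|\cdot\|$ for Euclidean and operator norms, and $C$ for constants that may change from line to line.

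For $\lambda>0$ and $\gamma\ge0$ the objective is
\[
F(\beta)=\tfrac12\|y-X\beta\|^2+\sum_j c(\beta_j),\qquad c(x)=\frac{\lambda}{\gamma}\log(1+\gamma|x|),
\]
with $c(x)=\lambda|x|$ at $\gamma=0$. The function $\lambda|x|-c(x)$ has second derivative
\[
\kappa(x)=\lambda\gamma/(1+\gamma|x|)^2\le\lambda\gamma .
\]
If $p>n$ and $\gamma>0$, then $F$ is not convex.

Given a grid $(\lambda_t,\gamma_t)$, $t=0\ldots T$, with $\gamma_0=0$, POSE starts from a lasso fit $\hat\beta^0$ at $\lambda_0$ and takes
\begin{equation}\label{pose}
\hat\beta^t\in\argmin_\beta\ \tfrac12\|y-X\beta\|^2+\lambda_t\sum_j\frac{|\beta_j|}{1+\gamma_t|\hat\beta^{t-1}_j|}.
\end{equation}
\citet{taddy} holds $\gamma$ fixed and starts from the null model. We start from the lasso and let $\gamma$ vary, because the top of a fixed-$\gamma$ path has $\lambda\gamma\ge1$, where Corollary \ref{cor:none} applies. A grid that first raises $\gamma$ and then lowers $\lambda$ is the gamma lasso with a warm-up.

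\subsection{Wells and steady estimators}

\begin{definition}\label{def:well}
A vector $\beta$ is an $(\eta,\zeta)$-well if $\sum_j\beta_j^4\le n/\eta$ and
\[
F(\beta+\Delta)\ge F(\beta)+\eta\|\Delta\|^2-\zeta n\qquad\text{for all }\|\Delta\|\le\eta\sqrt n .
\]
\end{definition}

\noindent Think of $\eta$ as fixed and of $\zeta$ as a much smaller tolerance. The ball allows a small fraction of the coefficients to make large jumps, so the condition is stronger than a positive definite Hessian. The moment bound excludes fits whose error is carried by a few huge coefficients.

\begin{definition}\label{def:steady}
Let $(X^*,y^*)$ be an independent copy of the data. Put $\rho=1-1/n$ and $(\tilde X,\tilde y)=\rho(X,y)+\sqrt{1-\rho^2}\,(X^*,y^*)$. A sequence of estimators is steady if $\|\hat\beta(X,y)-\hat\beta(\tilde X,\tilde y)\|=o_P(\sqrt n)$.
\end{definition}

\noindent An estimator may use an independent random seed, held fixed under the jitter. It may even use $\bo$. The requirement is mild, since $\|X-\tilde X\|=O_P(n^{-1/2})$ and $\|y-\tilde y\|=O_P(1)$. It holds for $o(\log n)$ steps of proximal gradient descent or message passing with Lipschitz updates. It also holds for any polynomial of degree $D=o(n)$ with $\E\|\hat\beta\|^2=O(n)$, because the mean squared change is then at most $2(1-\rho^D)\E\|\hat\beta\|^2=o(n)$.

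\subsection{The scalar equations}

For $b>\lambda\gamma$ let $P_b(t)=\argmin_x\{b(x-t)^2/2+c(x)\}$. This function is Lipschitz. It vanishes for $|t|\le\lambda/b$, and elsewhere $P_b'=b/(b-\kappa(P_b))$. Let $Z,Z'$ be standard normal, independent of each other and of $B$. Put
\[
\Theta=B+\tau Z,\qquad W=B-P_b(\Theta),\qquad A=\alpha\E P_b'(\Theta)^2 .
\]
A \emph{solution} is a pair with $b>\lambda\gamma$ and $\tau>0$ such that
\begin{equation}\label{scalar}
\tau^2=\sigma^2+\alpha\E W^2,\qquad b=1-\alpha\E P_b'(\Theta).
\end{equation}

Solutions are critical points of a potential. For $t\ge\sigma$ define $\Psi(t)=\sup_{\nu\ge0,\,b>\lambda\gamma}\psi(t;\nu,b)$, where
\[
\psi(t;\nu,b)=\nu t-\frac{\nu^2}{2}-\frac b2(t^2-\sigma^2)+\alpha\E\min_x\Big\{\nu Zx+\frac b2x^2+c(B-x)\Big\}.
\]
The inner minimum is attained at $f_{\nu,b}(B,Z)=B-P_b(B+\nu Z/b)$. Its derivatives in $\nu$ and $b$ are almost surely $-ZP_b'/b$ and $-f_{\nu,b}P_b'/b$. Hence $\psi$ is twice continuously differentiable for $\nu>0$. It is concave in $(\nu,b)$ with negative definite Hessian, and
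\begin{equation}\label{grad}
\partial_\nu\psi=t-\nu+\alpha\E Zf_{\nu,b},\qquad 2\,\partial_b\psi=\sigma^2+\alpha\E f_{\nu,b}^2-t^2 .
\end{equation}
At a solution both derivatives vanish for $(t,\nu)=(\tau,b\tau)$, by Gaussian integration by parts. So for $t$ near $\tau$ the maximizer $(\nu_t,b_t)$ exists and is continuously differentiable in $t$. Substitution and the implicit function theorem give
\begin{align}
\Psi(t)&=\nu_t^2/2+\alpha\E c(B-f_{\nu_t,b_t}),\qquad \Psi'(\tau)=0,\label{value}\\
\Psi''(\tau)&=\max_{y_1,y_2}\Big\{2y_1-2\tau y_2-y_1^2-\frac\alpha b\E\big[P_b'(\Theta)(y_1Z+y_2W)^2\big]\Big\}-b.\label{second}
\end{align}

\begin{definition}\label{def:regular}
A pair $(b,\tau)$ satisfying \eqref{scalar} is regular if
\[
b>\lambda\gamma,\qquad A<1,\qquad \Psi''(\tau)>0 .
\]
\end{definition}

\noindent At $\gamma=0$ a solution exists \citep{bm12}. It is regular, since $A=1-b$ and the choice $y_1=0$, $y_2=-b/\tau$ gives $\Psi''(\tau)\ge b\sigma^2/\tau^2$. By the implicit function theorem, a regular solution continues uniquely as $(\lambda,\gamma)$ moves, for as long as it remains regular.

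The \emph{profile} of a vector $\beta$ with residual $r=y-X\beta$ consists of the empirical law of $(\bo_j,\beta_j,\chi_j'r)$ and the three numbers
\[
\tau(\beta)=\big(\sigma^2+\|\beta-\bo\|^2/n\big)^{1/2},\qquad \|r\|^2/n,\qquad \eps'r/n .
\]
Here $\tau(\beta)^2$ is the mean squared error for predicting a new observation. The profile of a solution consists of the law of $(B,\,P_b(\Theta),\,b(\Theta-P_b(\Theta)))$ and the numbers $\tau$, $b^2\tau^2$, $b\sigma^2$. The distance between two profiles is the bounded-Lipschitz distance between the laws plus the absolute differences of the numbers.

\section{One-step approximation to concave penalization}
\label{sec:path}

Most theory for one-step and multi-step estimators assumes a very sparse truth and restricted eigenvalue conditions; see \citet{fxz}, and \citet{zouli} for the fixed-dimensional origin of the idea. Under such conditions, \citet{wlz} analyze path following and \citet{lw} show that all stationary points in a suitable $\ell_1$ ball are accurate. These are sufficient conditions and do not locate a boundary.

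For $n$ proportional to $p$, \citet{bm12} proved \eqref{scalar} for the lasso. For concave penalties, \citet{sakata} and \citet{obuchi} used the non-rigorous replica method to derive such equations and to predict an instability at $A=1$. The closest rigorous work is that of \citet{vilucchio}. They identify the global minimum of nonconvex problems under a condition of this type, by matching Gordon's lower bound with approximate message passing. We use the same two tools. To follow a path we also need the geometry around the minimum, and for that we apply Gordon's inequality conditionally on the message passing iterates. The idea of a comparison inequality after message passing is due to \citet{celentano}.

\subsection{A comparison inequality}

Let $f(B,Z)$ be Lipschitz and nonconstant in $Z$ for each $B$. Put
\[
\tau^2=\sigma^2+\alpha\E f^2,\qquad \mu=-\alpha\E[Zf]/\tau,\qquad A=\alpha\E(\partial_Zf)^2/\tau^2,
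\]
and assume $A<1$. For a solution and $f=f_{b\tau,b}$ this agrees with the earlier notation, and $\mu=1-b$. If $Z$ and $\tilde Z$ are standard normal with correlation $\varrho$, the Hermite expansion and the bound $1-\varrho^j\le j(1-\varrho)$ give
\begin{equation}\label{contract}
\alpha\E\big(f(B,Z)-f(B,\tilde Z)\big)^2\le2(1-\varrho)A\tau^2 .
\end{equation}
Start from $q^0=0$ and an independent $g^0\sim N(0,\tau^2I_p)$, and iterate
\[
u^t=f(\bo,g^{t-1}/\tau),\qquad q^t=\eps+Xu^t+\mu q^{t-1},\qquad g^t=X'q^t-u^t .
\]
Let $U,Q,G$ have columns $u^t,q^t,g^t$ for $t=1\ldots k$, and let $E=Q-\eps\mathbf 1'$. We use three known facts.
\begin{enumerate}
\item[(i)] \emph{State evolution} \citep{bm11,jm}. For fixed $k$, the empirical law of the rows of $(\bo,g^0,\ldots,g^k)$ converges in probability, weakly and with fourth moments, to that of $(B,G_0,\ldots,G_k)$. The $G_t$ are centered, jointly Gaussian and independent of $B$, and $G_0$ is independent of the others. For $s,t\ge1$, $\E G_sG_t=\sigma^2+\alpha\E U_sU_t$ with $U_t=f(B,G_{t-1}/\tau)$. Also $E'E/n-U'U/n\to0$ and $E'\eps/n\to0$.
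\item[(ii)] \emph{Conditioning} \citep{bolthausen,bm11}. Given $\eps$, $g^0$, $XU$ and $X'Q$, the block of $X$ between the orthogonal complements of the ranges of $U$ and $Q$ keeps its Gaussian law.
\item[(iii)] \emph{Gordon's inequality} \citep{gordon,toh}. Let $\Delta_\perp$ and $q_\perp$ be continuous functions of indices $i$ and $j$ that range over compact sets. Let $\Xi(i,j)$ be continuous, and let $\xi_1,\xi_2$ be independent standard normal vectors. For any $x$, the probability that $\min_i\max_j\{q_\perp'X\Delta_\perp+\Xi\}<x$ is at most twice the probability that
\[
\min_i\max_j\big\{(\|\Delta_\perp\|\,q_\perp'\xi_1+\|q_\perp\|\,\Delta_\perp'\xi_2)/\sqrt n+\Xi\big\}\le x .
\]
This direction needs no convexity.
\end{enumerate}
In the next two lemmas, $o(1)$ is a term that vanishes in probability as $n\to\infty$ and then $k\to\infty$.

\begin{lemma}\label{lem:compare}
Put $z=g^k/\tau$, $u=f(\bo,z)$, $r=\eps+Xu$ and $w=(\sigma\sqrt n,u)\in\R^{1+p}$. Then
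\begin{equation}\label{ampfit}
\begin{gathered}
\|r\|^2/n=(1-\mu)^2\tau^2+o(1),\qquad \eps'r/n=(1-\mu)\sigma^2+o(1),\\
X'r=(1-\mu)(\tau z+u)+o(\sqrt n).
\end{gathered}
\end{equation}
Let $\phi(B,Z,x)$ be continuous, with $x^2/C-C(1+Z^2)\le\phi\le C(1+Z^2+x^2)$. For $d=(d_0,\Delta)\in\R^{1+p}$ let $v=s_1d+s_2w$. Let $v_\parallel$ be the coordinate of $v/\sqrt n$ along $w/\|w\|$, let $v_\perp$ be the length of the remainder, and put $Y=v_\parallel Z+v_\perp Z'$. Then
\begin{multline}\label{compare}
\frac1{2n}\Big\|\frac{d_0\,\eps}{\sigma\sqrt n}+X\Delta\Big\|^2+\frac1n\sum_j\phi(\bo_j,z_j,\Delta_j)\\
\ge\frac{v'd}{n}-\frac{\|v\|^2}{2n}+\alpha\E\min_x\{\phi(B,Z,x)+xY\}-o(1).
\end{multline}
This holds uniformly over $\|d\|\le C\sqrt n$, bounded $s_1,s_2$, and $\phi$ in a family indexed continuously by a compact set. In particular $s_1$, $s_2$ and $\phi$ may depend on $d$.
\end{lemma}

\begin{proof}
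Each $G_t$ has variance $\tau^2$, and \eqref{contract} gives
\[
\E(G_{t+1}-G_t)^2=\alpha\E(U_{t+1}-U_t)^2\le A\,\E(G_t-G_{t-1})^2 .
\]
So the last iterates differ from their predecessors by $o(\sqrt n)$, and $r=(1-\mu)q^k+o(\sqrt n)$. This gives \eqref{ampfit}.

The limits of $U'U/n$ and $Q'Q/n$ are nonsingular, by induction. Indeed, if $(G_0,\ldots,G_t)$ is nondegenerate then $U_1,\ldots,U_{t+1}$ are linearly independent, and so $(G_0,\ldots,G_{t+1})$ is nondegenerate. For $\Delta$ and $q$ of length $O(\sqrt n)$ we may therefore write orthogonal decompositions $\Delta=Ua+\Delta_\perp$ and $q=Qe+q_\perp$ with bounded $a,e$.

Put $Q_-=[q^0\cdots q^{k-1}]$. Then $XU=E-\mu Q_-$ and $X'Q=G+U$. By (i) and integration by parts, $G'U=-\mu Q'Q_-+o(n)$. Hence
\begin{align*}
q'X\Delta&=q'Ea-\mu e'Q'Q_-a+e'G'\Delta_\perp+q_\perp'X\Delta_\perp\\
&=q'Ea+\Delta'Ge+q_\perp'X\Delta_\perp+o(n).
\end{align*}
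Bound the squared norm in \eqref{compare} using $\|x\|^2/2\ge\max_{\|q\|\le C\sqrt n}\{q'x-\|q\|^2/2\}$. Apply (ii) and (iii), with minimizing index $(d,s_1,s_2,\phi)$ and maximizing index $q$. The projections of $\xi_1$ and $\xi_2$ on the ranges of $Q$ and $U$ are negligible. It thus suffices to prove \eqref{compare} with its first term replaced by $n^{-1}\max_q\{q'x_d+\Delta'y_q-\|q\|^2/2\}$, where
\[
x_d=\frac{d_0\,\eps}{\sigma\sqrt n}+Ea+\frac{\|\Delta_\perp\|}{\sqrt n}\xi_1,\qquad y_q=Ge+\frac{\|q_\perp\|}{\sqrt n}\xi_2 .
\]
Choose $q=s_1x_d+s_2q^k$. By (i), the Gram matrix of $(x_d,q^k)$ equals that of $(d,w)$ up to $o(n)$. So $q'x_d$, $\|q\|^2$ and $q'q^k$ equal $v'd$, $\|v\|^2$ and $v'w$ up to $o(n)$.

The vector $y_q$ is a combination of $g^1,\ldots,g^k,\xi_2$ with bounded coefficients. Uniformly in those coefficients, the rows of $(g^k,y_q)$ are asymptotically Gaussian and independent of $\bo$, with covariance the Gram matrix of $(q^k,q)$ divided by $n$. Thus the empirical law of $(\bo,z,y_q)$ is within $o(1)$ of the law of $(B,Z,Y)$ in quadratic Wasserstein distance. Now bound each $\phi(\bo_j,z_j,\Delta_j)+\Delta_jy_{q,j}$ below by its minimum over $\Delta_j$. That minimum is continuous in its arguments with at most quadratic growth, so its average converges as claimed.
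\end{proof}

\subsection{Wells at regular solutions}

\begin{lemma}\label{lem:well}
Let $(b,\tau)$ be a solution with $A<1$. Take $f=f_{b\tau,b}$ above and put $\beta^*=\bo-u$. The profile of $\beta^*$ is within $o(1)$ of that of $(b,\tau)$, and $F(\beta^*)/n=\Psi(\tau)+o(1)$. There is $\eta>0$ such that, whenever $|\tau(\beta)-\tau|\le\eta$,
\begin{equation}\label{shell}
F(\beta)/n\ge\Psi(\tau)-\tfrac b2(\tau(\beta)-\tau)^2+\eta\|\beta-\beta^*\|^2/n-o(1).
\end{equation}
If the solution is regular, then also, for $\|\Delta\|\le\eta\sqrt n$ and $0\le\theta\le1/2$,
\begin{align}
F(\beta^*+\Delta)-F(\beta^*)&\ge\eta\|\Delta\|^2-o(n),\label{growth}\\
F(\beta^*+\Delta)-F(\beta^*+(1-\theta)\Delta)&\ge\eta\theta\|\Delta\|^2-o(n).\label{slope}
\end{align}
One $\eta$ serves for any compact set of regular $(\lambda,\gamma,b,\tau)$.
\end{lemma}

\begin{proof}
The first claims follow from (i), \eqref{ampfit} and \eqref{value}.

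For \eqref{shell}, write $t=\tau(\beta)$. Apply \eqref{compare} with $d=(\sigma\sqrt n,\bo-\beta)$, $v=(b\tau/t)d$ and
\[
\phi=c(B-x)+bx^2/2-\theta(x-W)^2,
\]
where $\theta>0$ is small. Then $Y=b\tau\tilde Z$, and the correlation $\varrho$ of $\tilde Z$ with $Z$ is the cosine of the angle between $d$ and $w$. In particular $2t\tau(1-\varrho)\le\|\beta-\beta^*\|^2/n+o(1)$.

The function $c(B-x)+bx^2/2+xY$ is $(b-\lambda\gamma)$-strongly convex, with minimizer $\tilde W=f(B,\tilde Z)$. Subtracting $\theta(x-W)^2$ lowers its minimum by at most $\theta'(\tilde W-W)^2$, where $\theta'=\theta/(1-2\theta/(b-\lambda\gamma))$. By \eqref{contract},
\[
F(\beta)/n\ge\psi(t;b\tau,b)+(\theta-\theta'A\tau/t)\|\beta-\beta^*\|^2/n-o(1).
\]
The first term equals $\Psi(\tau)-b(t-\tau)^2/2$. The coefficient in the second is positive for small $\theta$ and $t$ near $\tau$. This proves \eqref{shell}.

Now suppose that the solution is regular. Define
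\[
S(\Theta,x)=\tfrac12(\lambda-b|\Theta|)_+|x|-\tfrac12x^2\,\kappa\big((|P_b(\Theta)|-|x|)_+\big).
\]
Let $\beta=P_b(\Theta)$ and $h=b(\Theta-\beta)$. Splitting $c$ into $\lambda|x|$ and a smooth concave part shows that
\begin{equation}\label{secant}
c(\beta+x)-c(\beta)-hx\ge S(\Theta,x),\qquad x\big(c'(\beta+x)-h\big)\ge2S(\Theta,x),
\end{equation}
the latter for $\beta+x\ne0$. With $\Theta_j=\bo_j+\tau z_j$, we claim that
\begin{equation}\label{local}
\tfrac12\|X\Delta\|^2+\sum_jS(\Theta_j,\Delta_j)\ge\eta\|\Delta\|^2-o(n)\qquad\text{for }\|\Delta\|\le\eta\sqrt n .
\end{equation}

Let $d=(0,\Delta)$, and define $d_\parallel,d_\perp$ as for $v$. Let $(y_1,y_2)$ attain \eqref{second}, and fix $\tilde b\in(\lambda\gamma,b)$. Apply \eqref{compare} with
\[
v=\tilde b\,d+(y_1-\tilde b)\,d_\parallel\sqrt n\,\frac{w}{\|w\|},\qquad \phi=S(\Theta,x)+\frac{\tilde b}2x^2+y_2d_\parallel Wx .
\]
Then $v_\parallel=y_1d_\parallel$, $v_\perp=\tilde bd_\perp$ and $\Delta'u/n=\tau d_\parallel+o(1)$. So the left side of \eqref{local}, divided by $n$, is at least
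\[
\frac{d_\parallel^2}2(2y_1-2\tau y_2-y_1^2-\tilde b)+\frac{d_\perp^2}2(\tilde b-\tilde b^2)-\alpha\E S^*\big(d_\parallel(y_1Z+y_2W)+\tilde bd_\perp Z'\big)-o(1),
\]
where $S^*(t)=\max_x\{xt-S(\Theta,x)-\tilde bx^2/2\}$. We have $0\le S^*(t)\le t^2/(2(\tilde b-\lambda\gamma))$. As $t\to0$, almost surely
\[
\frac{2S^*(t)}{t^2}\to D=\frac{\mathbf 1\{|\Theta|>\lambda/b\}}{\tilde b-\kappa(P_b(\Theta))} .
\]
By dominated convergence the lower bound equals
\[
\frac{d_\parallel^2}2\Big[2y_1-2\tau y_2-y_1^2-\tilde b-\alpha\E D(y_1Z+y_2W)^2\Big]+\frac{\tilde b^2d_\perp^2}2\Big[\frac1{\tilde b}-1-\alpha\E D\Big]-o(1),
\]
up to a nonrandom term of smaller order than $d_\parallel^2+d_\perp^2$. At $\tilde b=b$ the first bracket is $\Psi''(\tau)>0$. The second is zero there, and its derivative in $\tilde b$ is $(A-1)/b^2<0$. So both are positive for $\tilde b$ slightly below $b$, and \eqref{local} follows. The same $\tilde b,y_1,y_2$ work for nearby parameters, and the dominated convergence is locally uniform in the parameters. This gives the uniformity of $\eta$.

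By \eqref{ampfit}, $X'(y-X\beta^*)$ is within $o(\sqrt n)$ of the vector with entries $b(\Theta_j-\beta_j^*)$. So \eqref{local} and the first part of \eqref{secant} give \eqref{growth}. The second part gives $s\frac{d}{ds}F(\beta^*+s\Delta)\ge2\eta s^2\|\Delta\|^2-o(n)$ for almost every $s\le1$. Integrating over $[1-\theta,1]$ gives \eqref{slope}.
\end{proof}

From now on let $k=k_n\to\infty$ slowly, so that these error terms vanish in probability. For a regular solution, after reducing $\eta$, the vector $\beta^*$ is then an $(\eta,\zeta)$-well with probability tending to one, for every $\zeta>0$. It is also steady, since jitter moves the $k$th iterate by at most $C^k$ with high probability. Its construction uses $\bo$, but POSE finds it from the data alone.

\begin{theorem}\label{thm:path}
Let $(\lambda,\gamma,b,\tau)$ follow a continuous curve of regular solutions, indexed by $[0,1]$ and starting with $\gamma=0$. Run \eqref{pose} on the grid $t/T$, and let $\beta^*_t$ be the well at grid point $t$. For every $\delta>0$ and every sufficiently large fixed $T$,
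\[
\Pr\Big(\max_{t\le T}\|\hat\beta^t-\beta_t^*\|\le\delta\sqrt n\Big)\to1 .
\]
At any grid point where $\tau$ is the unique minimizer of $\Psi$ on $[\sigma,\infty)$, every global minimizer of $F$ is within $o_P(\sqrt n)$ of $\beta_t^*$.
\end{theorem}

\begin{proof}
All statements hold with probability tending to one. Let $F_t$ be the objective at grid point $t$, and let $\omega$ denote quantities that tend to zero as $T\to\infty$. On a ball of radius $C\sqrt n$, each $F_t$ is $C\sqrt n$-Lipschitz and $|F_t-F_{t-1}|\le\omega n$. The values $\tau$ and $\Psi(\tau)$ are continuous along the curve. So \eqref{shell}, applied to $\beta^*_{t-1}$, gives $\|\beta_t^*-\beta^*_{t-1}\|\le\omega\sqrt n$.

Fix a small $e>0$. We show by induction that
\begin{equation}\label{induct}
\|\hat\beta^t-\beta_t^*\|\le\eta\sqrt n\quad\text{and}\quad F_t(\hat\beta^t)-F_t(\beta_t^*)\le en .
\end{equation}
By \eqref{growth}, this implies $\|\hat\beta^t-\beta_t^*\|^2\le2en/\eta$, which is the first claim. At $t=0$, \eqref{induct} follows from \eqref{growth} and the convexity of the lasso objective.

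Assume \eqref{induct} at $t-1$. Put $\Delta=\hat\beta^{t-1}-\beta_t^*$ and $\tilde e=(F_t(\hat\beta^{t-1})-F_t(\beta_t^*))/n$. For small $e$ and large $T$ we have $\|\Delta\|\le\eta\sqrt n/2$ and $\tilde e\le e+\omega\le\eta^3/2$. After adding a constant, the objective in \eqref{pose} is a convex function $L$ with
\[
F_t(\beta)\le L(\beta)\le F_t(\beta)+\tfrac12\lambda_t\gamma_t\|\beta-\hat\beta^{t-1}\|^2 .
\]
Hence $F_t\le F_t(\hat\beta^{t-1})$ on the segment from $\hat\beta^{t-1}$ to $\hat\beta^t$. By \eqref{growth}, that segment cannot reach the sphere of radius $\eta\sqrt n$ about $\beta_t^*$. This is the first half of \eqref{induct}.

Next compare $\hat\beta^t$ with $\beta_t^*+(1-\theta)\Delta$, for a fixed $\theta\le1/2$ with $\lambda\gamma\theta\le\eta$ along the curve. By \eqref{slope} and the Lipschitz bound,
\[
\frac{F_t(\hat\beta^t)-F_t(\beta_t^*)}{n}\le\tilde e-\frac{\eta\theta\|\Delta\|^2}{2n}+o(1)\le\tilde e-\frac{\tilde e_+^2}{C}+o(1).
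\]
If $\tilde e\le e/2$, this is at most $e$. Otherwise it is at most $e+\omega-e^2/(4C)+o(1)$, which is below $e$ for large $T$. The induction is complete.

Finally, a global minimizer $\beta$ has $F(\beta)\le F(0)\le Cn$. So $\|X\beta\|\le C\sqrt n$, and at most $Cn/c(K)$ entries of $\beta$ exceed $K$ in size. Since $\|Xv\|\ge\|v\|/2$ for all $v$ with a small enough fraction of nonzero entries, taking $K$ large gives $\|\beta\|\le C\sqrt n$. Apply \eqref{compare} with $d=(\sigma\sqrt n,\bo-\beta)$, $v=\nu d/\tau(\beta)$ and $\phi=c(B-x)+b'x^2/2$. For each fixed $(\nu,b')$ this gives
\[
F(\beta)/n\ge\psi(\tau(\beta);\nu,b')-o(1).
\]
On a compact set of radii that excludes $\tau$, the maximum of finitely many of these functions exceeds $\Psi(\tau)$. Since $F(\beta)\le F(\beta_t^*)$, it follows that $\tau(\beta)\to\tau$. Then \eqref{shell} gives the last claim.
\end{proof}

\section{The limit for all steady estimators}
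\label{sec:converse}

The objective may have many wells besides those of Lemma \ref{lem:well}. We now show that a steady estimator cannot select any whose profile is not regular. The closest precedent is \citet{hs}, who prove that polynomials of degree $o(n)$ fail to find gapped local optima of the Sherrington--Kirkpatrick model; see also \citet{gong} on the perceptron. From Huang and Sellke we take the idea of following a solution along a reversible chain of data sets, on an event of subexponentially small probability. In regression some wells can be found, and the task is to identify exactly which. We do so with a block form of the cavity, or leave-one-predictor-out, argument \citep{elkaroui}, modified so that it needs neither convexity nor global optimality.

\begin{lemma}\label{lem:chain}
Consider a stationary reversible Markov chain with nonnegative spectrum. Suppose that a symmetric set of steps, called long, has probability at most $\varkappa$. Then any event $\mathcal S$ has a subset $\mathcal S'$ with $\Pr(\mathcal S\setminus\mathcal S')\le\sqrt{3\varkappa}$ and the following property. From every point of $\mathcal S'$, with probability at least $\varkappa$, the next step is not long and ends in $\mathcal S'$.
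\end{lemma}

\begin{proof}
Remove from $\mathcal S$ all points at which the property fails, and repeat on what remains. Let $\mathcal S'$ be the intersection of these decreasing sets. It has the property, by monotone convergence. Let $\mathcal R=\mathcal S\setminus\mathcal S'$. Of two points in $\mathcal R$, one was removed no later than the other. So, by reversibility, steps within $\mathcal R$ that are not long have probability at most $2\varkappa$. Since the spectrum is nonnegative, all steps within $\mathcal R$ have probability at least $\Pr(\mathcal R)^2$.
\end{proof}

\begin{theorem}\label{thm:converse}
Fix $\lambda>0$, $\gamma\ge0$ and $\eta>0$. There is a compact, possibly empty, set $\mathcal K$ of regular solutions with the following property. For every $\delta>0$ there is $\zeta>0$ such that every steady estimator satisfies
\[
\Pr\left(\begin{array}{c}\hat\beta\text{ is within }\zeta\sqrt n\text{ of an }(\eta,\zeta)\text{-well, and its profile}\\ \text{is not within }\delta\text{ of that of any member of }\mathcal K\end{array}\right)\to0 .
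\]
\end{theorem}

\begin{proof}
Constants $C$ depend only on the model and on $\lambda,\gamma,\eta$. Represent the noise as $\eps=\sigma N\mathbf 1$, where $N$ is $n\times n$ with independent $N(0,1/n)$ entries. Put $M=[X\ N]$ and $w=(\bo-\beta,\ \sigma\mathbf 1)\in\R^{p+n}$, so that the residual of $\beta$ is $Mw$. Let $\m{B}$ denote the set $\{\beta:\sum_j\beta_j^4\le n/\eta\}$.

Steps 1--5 prove the claim with $\mathcal K$ replaced by the compact set $\mathcal K_0$ of solutions with
\[
b\ge\lambda\gamma+2\eta,\qquad \tau\le C,\qquad A\le1-1/C .
\]
Suppose that this claim fails for some $\delta$. Then for every $\zeta$ there is a steady estimator for which the displayed event, $\mathcal S$, has probability bounded below along a subsequence. On $\mathcal S$ let $\beta(M)$ be the nearby well, chosen measurably. Off $\mathcal S$ put $\beta(M)=0$. Any random seed is part of the state and is never changed.

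\medskip\noindent\emph{Step 1: three related data sets.}
Fix small numbers $\zeta\le\pi\le s$. Consider two reversible chains on $M$. The first redraws each column independently with probability $1-\rho^k$. The second replaces $N$ by $\rho^kN+\sqrt{1-\rho^{2k}}\,N^*$, with $N^*$ an independent copy. Both are diagonal in the Hermite basis, with eigenvalues in $[\rho^{kD},1]$ in degree $D$.

Project $\hat\beta$ on a ball of radius $C\sqrt n$, which leaves it unchanged on $\mathcal S$. Its mean squared change under jitter is then $o(n)$. Since $1-\rho^{kD}\le k(1-\rho^D)$, the same holds for one step of either chain, provided that $k=k_n\to\infty$ slowly enough.

Call a step long if $\hat\beta$ moves by more than $\eta\sqrt n/8$. Apply Lemma \ref{lem:chain} to both chains, with a constant $\varkappa$ so small that the two subsets share half the probability of $\mathcal S$. Run the chains independently from $M^1=M$, for $O(n/k)$ steps each. Choose the numbers of steps so that
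\begin{itemize}
\item the first chain ends at $M^0$, having redrawn a set $J$ of columns that contains each index independently with probability $\pi+o(1)$;
\item the second ends at $M^2$, with the same $X$ and with noise $\eps^2$ whose correlation with $\eps^1$ is $1-s+o(1)$.
\end{itemize}
With probability at least $\frac12\Pr(\mathcal S)\varkappa^{O(n/k)}=e^{-o(n)}$, both chains stay in $\mathcal S$ and take no long step. We work on this event. We may also impose finitely many events of probability $1-e^{-\Omega(n)}$, which we call \emph{typical}.

Typically, all matrices on the chains have norm at most $C$, all noise vectors on the second chain are within $C\sqrt{sn}$ of $\eps^1$, and $m=|J|$ lies in $[\pi n/2,\,C\pi n]$. On $\m{B}$ we have $\|w_J\|\le C\pi^{1/4}\sqrt n$. So redrawing columns in $J$, or setting them to zero, changes the objective on $\m{B}$ by at most $C\pi^{1/4}n$.

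Suppose that a well on either chain is at distance $x\le\eta\sqrt n$ from $\beta(M^1)$. Adding the two well inequalities gives
\[
2\eta x^2\le C\pi^{1/4}n\ \ \text{(first chain)},\qquad 2\eta x^2\le C\sqrt{sn}\,x+2\zeta n\ \ \text{(second chain)}.
\]
In both cases $x\le\eta\sqrt n/4$. Each step moves the well by at most $\eta\sqrt n/4$, so induction along the chains gives, for $\beta^a=\beta(M^a)$,
\begin{equation}\label{close}
\|\beta^0-\beta^1\|\le C\pi^{1/8}\sqrt n,\qquad \|\beta^2-\beta^1\|\le C\sqrt{sn}.
\end{equation}

\medskip\noindent\emph{Step 2: removing the block.}
Let $\mathcal G$ be generated by $J$, $M^0$, $M^1_{-J}$, $M^2_{-J}$ and the seed. Given $\mathcal G$, the pair $(M^1_J,M^2_J)$ keeps its Gaussian law.

For $a=1,2$, set $M_J^a$ to zero and minimize the resulting objective over the $\beta\in\m{B}$ with $\|\beta-\beta^0\|\le\eta\sqrt n/2$. Call a $\mathcal G$-measurable minimizer $\bar\beta^a$, and its residual $\bar r^a$. The feasible set contains $\beta^a$ and lies within $\eta\sqrt n$ of it. So the well inequality gives
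\[
\|\bar\beta^a-\beta^a\|\le R:=C\pi^{1/8}\sqrt n,\qquad \|\bar r^a-r^a\|\le CR,
\]
where $r^a$ is the residual of $\beta^a$.

Drop the superscript $a$. For $v\in\R^J$ define
\[
H(v)=\min\Big\{\tfrac12\|M_{-J}\tilde w_{-J}+M_Jv\|^2+\sum_{j\le p,\,j\notin J}c(\tilde\beta_j)\ :\ \|\tilde\beta_{-J}-\bar\beta_{-J}\|\le R\Big\}.
\]
Put $g=M_J'\bar r$. Expanding the square gives $H(v)=g'v+\|M_Jv\|^2/2+H_0(M_Jv)$, where $H_0$ is $\mathcal G$-measurable and $CR$-Lipschitz. Given $\mathcal G$, the vector $M_Jv$ is $N(0,\|v\|^2I/n)$. So the conditional mean of $H_0(M_Jv)$ depends only on $\|v\|$.

Let $\|v\|\le\pi^{-1/32}\sqrt m$. By Gaussian concentration, a deviation of $\pi^{1/16}m$ from that mean has probability at most $2\exp(-\pi^{-1/16}m/C)$. A net of this ball with spacing $\pi\sqrt m$ has at most $\pi^{-2m}$ points, and passing to the net costs $CR\pi\sqrt m\le C\sqrt\pi\,m$. Also, typically $\|M_Jv\|^2=(1+O(\sqrt\pi))\|v\|^2$ for all $v$. So for small $\pi$ there is typically a function $q$ such that
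\begin{equation}\label{radial}
H(v)=g'v+q(\|v\|)+O(\pi^{1/16}m)\qquad\text{for all }\|v\|\le\pi^{-1/32}\sqrt m .
\end{equation}

We need two further kinds of typical event, each of which holds to any fixed tolerance.
\begin{itemize}
\item \emph{Sampling.} The set $J$ is independent of $(M^1,M^2)$ and the seed. If these determine numbers $x_j$ with $\sum_j|x_j|^{4/3}\le Cn$, then $n^{-1}\sum_{j\in J}x_j$ is close to $\pi n^{-1}\sum_jx_j$. This follows from truncation and Hoeffding's inequality. It applies to bounded test functions and to the products $w_j^2$ and $w_j(M'r)_j$.
\item \emph{Gaussian averages.} Given $\mathcal G$, the $g_j^a$ for $j\in J$ are independent $N(0,\|\bar r^a\|^2/n)$. Given also both noise vectors, the vectors $(g_j^1,g_j^2,\chi_j'\eps^1,\chi_j'\eps^2)$ for $j\in J$, $j\le p$, are independent and centered Gaussian. Their covariance is the Gram matrix of $(\bar r^1,\bar r^2,\eps^1,\eps^2)$ divided by $n$. Empirical means, second moments and bounded test functions concentrate, as does the Gram matrix of $(\eps^1,\eps^2)$.
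\end{itemize}

Keep $s$ fixed. We can now pick a \emph{deterministic} sequence of outcomes along which $\pi\to0$, $\zeta/\pi\to0$, $n\to\infty$, and all of the above holds with errors $o(m)$ in the block sums. The estimator may change along the sequence. Pass to a subsequence on which the Gram matrices divided by $n$ converge, and write $\langle\cdot,\cdot\rangle$ for the limits. We may also assume that the empirical law over $j\le p$ of
\[
(\bo_j,\ w_j^a,\ \chi_j'r^a,\ \chi_j'\eps^a)_{a=1,2}\quad\text{converges to that of}\quad(B,W_a,H_a,K_a)_{a=1,2}.
\]
By sampling, the empirical law over $j\in J$, $j\le p$, has the same limit.

\medskip\noindent\emph{Step 3: the gradient is Gaussian plus a multiple of the error.}
Drop $a$ again. Let $w$ belong to the well $\beta$, put $h=M'r$, and put $F_-=F(\beta)-\sum_{j\in J,\,j\le p}c(\beta_j)$. Keeping $\beta_{-J}$ fixed in the definition of $H$ gives
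\begin{equation}\label{upper}
H(v)\le F_-+h_J'(v-w_J)+C\|v-w_J\|^2 .
\end{equation}
If $v$ agrees with $w_J$ on the noise coordinates and $\|v-w_J\|=O(\sqrt m)$, the well inequality gives
\begin{equation}\label{lower}
H(v)+\sum_{j\in J,\,j\le p}c(\bo_j-v_j)\ge F(\beta)+\eta\|v-w_J\|^2-o(m).
\end{equation}
In particular $H(w_J)=F_-+o(m)$.

Write $h_J-g=bw_J+e$ with $e\perp w_J$. We have $m/C\le\|w_J\|^2\le Cm$, $|h_J'w_J|\le Cm$ and $\|g\|^2\le Cm$. So $b$ is bounded, and we may assume that it converges. On the sphere $\|v\|=\|w_J\|$ we have $w_J'(v-w_J)=-\|v-w_J\|^2/2$. There \eqref{radial} and \eqref{upper} give
\[
-e'v\le C\|v-w_J\|^2+o(m).
\]
Rotating $w_J$ toward $-e$ by a small angle $\theta$ yields $\|e\|\,\|w_J\|\sin\theta\le C\theta^2m+o(m)$. Therefore
\begin{equation}\label{onsager}
h_J=g+bw_J+o(\sqrt m).
\end{equation}
Let $b_a$ be the limit of $b$ for data set $a$, and put $G_a=H_a-b_aW_a$. By \eqref{onsager}, $(G_1,G_2,K_1,K_2)$ is centered Gaussian and independent of $B$. Its covariance is the limiting Gram matrix of $(r^1,r^2,\eps^1,\eps^2)$.

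On the noise coordinates $w_j=\sigma$ and $\sum_{j>p}h_jw_j=\eps'r$. So summing \eqref{onsager} over the noise coordinates in $J$ gives, by sampling,
\begin{equation}\label{noise}
\langle\eps^a,r^a\rangle=b_a\sigma^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the scalar problem is strictly convex.}
For $v$ of length $O(\sqrt m)$ put $t=\|v\|/\|w_J\|$. Use \eqref{radial} to pass from $v$ to $tw_J$, and then apply \eqref{upper} and \eqref{onsager}. This gives
\begin{align*}
H(v)-F_-&\le g'(v-w_J)+\tfrac b2\big(\|v\|^2-\|w_J\|^2\big)+C(t-1)^2m+o(m)\\
&=h_J'(v-w_J)+\tfrac b2\|v-w_J\|^2+C(t-1)^2m+o(m).
\end{align*}
Fix $x$ and $K$. Take a set $I$ of about $\theta m$ indices $j\in J$, $j\le p$, with $|w_j|<K$. Let $v_j=w_j-x$ on $I$ and $v_j=w_j$ elsewhere. Then $|t-1|=O(\theta)$, and \eqref{lower} gives
\[
\sum_{j\in I}\big[c(\beta_j+x)-c(\beta_j)-h_jx+(b/2-\eta)x^2\big]\ge-O(\theta^2)m-o(m).
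\]
If the bracket were negative with positive probability under the limit law, we could choose $I$ to make the left side at most a negative constant times $\theta m$. That is impossible for small $\theta$. So, with $V=B-W_a$, almost surely
\begin{equation}\label{support}
c(V+x)-c(V)-H_ax+(b_a/2-\eta)x^2\ge0\qquad\text{for all }x .
\end{equation}

Large $x$ gives $b_a\ge2\eta$, and small $x$ gives $|H_a|\le\lambda$. Put
\[
\Theta_a=V+H_a/b_a=B+G_a/b_a,\qquad \tau_a^2=\langle r^a,r^a\rangle/b_a^2 .
\]
By \eqref{noise} and Cauchy--Schwarz, $\tau_a\ge\sigma$, so $\Theta_a$ has full support. Add \eqref{support} at two points $(\Theta,V)$ and $(\tilde\Theta,\tilde V)$ of the support of $(\Theta_a,V)$. This gives
\[
b_a(\Theta-\tilde\Theta)(V-\tilde V)\ge2\eta(V-\tilde V)^2 .
\]
Since also $|\Theta-V|\le\lambda/b_a$, the support is the graph of a Lipschitz function from $\R$ onto $\R$. By \eqref{support}, the function $c(x)+(b_a/2-\eta)x^2$ then has a supporting line at every point, so it is convex. Hence
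\[
b_a\ge\lambda\gamma+2\eta,\qquad V=P_{b_a}(\Theta_a).
\]

\medskip\noindent\emph{Step 5: the scalar equations and the bound on $A$.}
Put $e_a=\alpha\E P_{b_a}'(\Theta_a)/b_a$. If $L$ is any of the four Gaussian variables, integration by parts gives $\alpha\E LW_a=-e_a\,\mathrm{cov}(L,G_a)$. Let $\varrho_{11}=\varrho_{22}=1$ and $\varrho_{12}=\varrho_{21}=1-s$. Recall that $r^a=\eps^a+X(\bo-\beta^a)$. The products below are uniformly integrable, by the fourth moment bound. First,
\[
\langle\eps^a,r^{a'}\rangle=\varrho_{aa'}\sigma^2+\alpha\E K_aW_{a'}=\varrho_{aa'}\sigma^2-e_{a'}\langle\eps^a,r^{a'}\rangle .
\]
Taking $a=a'$ and using \eqref{noise} gives $b_a(1+e_a)=1$, which is the second equation in \eqref{scalar}. It follows that $\langle\eps^a,r^{a'}\rangle=b_{a'}\varrho_{aa'}\sigma^2$. Second,
\[
\langle r^a,r^{a'}\rangle=\langle\eps^a,r^{a'}\rangle+\alpha\E W_aH_{a'}=b_{a'}\big(\varrho_{aa'}\sigma^2+\alpha\E W_aW_{a'}\big)-e_a\langle r^a,r^{a'}\rangle,
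\]
so that
\begin{equation}\label{overlap}
\langle r^a,r^{a'}\rangle=b_ab_{a'}\big(\varrho_{aa'}\sigma^2+\alpha\E W_aW_{a'}\big).
\end{equation}
For $a=a'$ this is the first equation in \eqref{scalar}. Thus both $(b_a,\tau_a)$ are solutions, with $\tau_a\le C$, and the profile of $\hat\beta(M^1)$ converges to that of $(b_1,\tau_1)$.

Let $\varrho$ be the correlation of $G_1$ and $G_2$. By \eqref{close}, $\|r^1-r^2\|^2\le Csn$. Hence $1-\varrho\le Cs$, and by \eqref{noise} the two solutions differ by $O(\sqrt s)$. Let $\Gamma(x)$ be the value of $\alpha\E W_1W_2$ when that correlation is replaced by $x$. Gaussian interpolation gives
\[
\Gamma'(x)=\alpha\tau_1\tau_2\,\E_x\big[P_{b_1}'(\Theta_1)P_{b_2}'(\Theta_2)\big].
\]
By \eqref{overlap}, $\tau_1\tau_2\varrho=(1-s)\sigma^2+\Gamma(\varrho)$. By Cauchy--Schwarz, $\tau_1\tau_2\ge\sigma^2+\Gamma(1)$. Subtracting,
\[
\tau_1\tau_2(1-\varrho)\ge s\sigma^2+\int_\varrho^1\Gamma'(x)\,dx .
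\]
So $\varrho<1$, and for some $x\in[1-Cs,1]$ we have $\alpha\E_x[P_{b_1}'(\Theta_1)P_{b_2}'(\Theta_2)]\le1-1/C$.

Now let $s\to0$ along a sequence on which $(b_1,\tau_1)$ converges. By dominated convergence the limit has $A\le1-1/C$, so it lies in $\mathcal K_0$. But $M^1\in\mathcal S$, so the profile of each $(b_1,\tau_1)$ is at distance at least $\delta$ from those of $\mathcal K_0$. Profiles are continuous in $(b,\tau)$, and we have a contradiction.

\medskip\noindent\emph{Step 6: the condition on $\Psi''$.}
Let $(b,\tau)\in\mathcal K_0$ have $\Psi''(\tau)\le\eta$. Choose $t\ne\tau$ close to $\tau$, so that $\Psi(t)-\Psi(\tau)\le\frac34\eta(t-\tau)^2$. By \eqref{grad} and continuity, Lemma \ref{lem:compare} applies to $f_{\nu_t,b_t}$, with radius $t$ and $1-\mu=\nu_t/t$. With \eqref{value}, it produces a vector $\tilde\beta$ such that $\tau(\tilde\beta)\to t$ and $F(\tilde\beta)/n\to\Psi(t)$ in probability.

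Suppose that $\beta$ is an $(\eta,\delta_0)$-well whose profile is within $2\delta_0$ of that of $(b,\tau)$. Then $\tau(\beta)$ and $F(\beta)/n$ are close to $\tau$ and $\Psi(\tau)$. If $|t-\tau|$ and $\delta_0$ are small, \eqref{shell} places both $\beta$ and $\tilde\beta$ within $\eta\sqrt n/2$ of $\beta^*$. Since $\|\tilde\beta-\beta\|\ge\sqrt n\,|\tau(\tilde\beta)-\tau(\beta)|$, the well inequality gives $\Psi(t)-\Psi(\tau)\ge\eta(t-\tau)^2$, up to an error that vanishes with $\delta_0$. So for small $\delta_0$, with probability tending to one, there is no such well.

Finitely many of these $\delta_0$-neighborhoods cover the compact set $\mathcal K_0\cap\{\Psi''\le\eta\}$. Applying Steps 1--5 with a sufficiently small $\delta$ now proves the theorem with $\mathcal K=\mathcal K_0\cap\{\Psi''\ge\eta\}$.
\end{proof}

\begin{corollary}\label{cor:none}
Suppose that there is no regular solution at $(\lambda,\gamma)$. Then for every $\eta$ there is $\zeta>0$ such that each steady estimator comes within $\zeta\sqrt n$ of an $(\eta,\zeta)$-well with probability tending to zero. This is the case
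\begin{enumerate}
\item[(a)] if $\lambda\gamma\ge1$;
\item[(b)] for every $\lambda$, if $\alpha>1$ and $\gamma\sigma z_\alpha\ge1$, where $\Pr(|Z|>z_\alpha)=1/\alpha$;
\item[(c)] for all sufficiently small $\lambda$, if $\alpha>1$ and $\gamma>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:converse} with $\mathcal K$ empty. Part (a) holds because $\lambda\gamma<b\le1$ at any solution.

For (b), put $\theta=\lambda/b<1/\gamma$. Since $P_b'\ge1$ on $\{|\Theta|>\theta\}$, \eqref{scalar} gives
\[
1>\alpha\Pr(|\Theta|>\theta)\ge\alpha\Pr(\tau|Z|>\theta).
\]
Hence $\sigma z_\alpha\le\tau z_\alpha<\theta<1/\gamma$, which proves (b).

For (c), the condition $A<1$ is equivalent to $b>\alpha\E[P_b'(P_b'-1)]$. On $\{|\Theta|>\theta\}$ we have $P_b'(P_b'-1)\ge\kappa(\Theta)/b$. So a regular solution has
\[
\lambda=\theta b>\alpha\gamma\theta^2\,\E\big[(1+\gamma|\Theta|)^{-2}\,\mathbf 1\{|\Theta|>\theta\}\big].
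\]
The right side is continuous and positive on the compact set $\sigma z_\alpha\le\tau z_\alpha\le\theta\le1/\gamma$, so it is bounded away from zero.
\end{proof}

\noindent{\bf Remarks}

\medskip\noindent$\bullet$~~Lemma \ref{lem:well} and Theorem \ref{thm:converse} together give an exact criterion, with no boundary cases left over. Some steady rule finds $(\eta,o(1))$-wells with nonvanishing probability, for some $\eta>0$, if and only if a regular solution exists. The rule in the `if' direction may use $\bo$.

\medskip\noindent$\bullet$~~When the solution is joined to the lasso by a curve of regular solutions, no knowledge of $\bo$ is needed. If $T$ grows slowly with $n$, the last POSE fit is within $o_P(\sqrt n)$ of $\beta^*$, and so is itself steady.

\medskip\noindent$\bullet$~~The theorem applies to exact solvers. Where there is no regular solution, a selection of global minimizers either fails to be steady or, with probability tending to one, is not at a well. This gives a precise form to the instability described by \citet{breiman}.

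\medskip\noindent$\bullet$~~The constants $\eta$ and $\zeta$ do not depend on the estimator. Allowing an algorithm more passes over the data cannot move the threshold, as long as the algorithm remains steady.

\section{Penalty selection}
\label{sec:select}

For the lasso, the number of nonzero coefficients estimates the degrees of freedom \citep{zht}. \citet{taddy} proposes a heuristic replacement for the gamma lasso, derived from a Bayesian model. Equation \eqref{scalar} suggests another rule, of the kind used heuristically for concave penalties by \citet{obuchi}. Our theorems show that it is valid for every well found by a steady estimator, whichever algorithm was used.

For a fit $\hat\beta$ with residual $r$, let $\hat S=\{j:|\hat\beta_j|+|\chi_j'r|>\lambda\}$. At a stationary point of $F$ with $\lambda\gamma<1$, this is the support. Let $\hat b$ be the largest root above $\lambda\gamma$ of
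\begin{equation}\label{df}
x+\frac1n\sum_{j\in\hat S}\frac{x}{x-\kappa(\hat\beta_j)}=1,\qquad\text{and put}\quad \mathit{df}=n(1-\hat b).
\end{equation}
At $\gamma=0$ this gives $\mathit{df}=|\hat S|$.

\begin{corollary}\label{cor:df}
Fix a compact set of regular $(\lambda,\gamma,b,\tau)$ and $\delta'>0$. There is $\delta>0$ such that, with probability tending to one, the following holds for every $\hat\beta$ whose profile is within $\delta$ of that of a member of the set. The root $\hat b$ exists, and
\[
\left|\frac{\mathit{df}}{n}-\frac{\eps'X(\hat\beta-\bo)}{n\sigma^2}\right|\le\delta',\qquad
\left|\frac{\|r\|^2/n}{(1-\mathit{df}/n)^2}-\tau(\hat\beta)^2\right|\le\delta' .
\]
This covers the path of Theorem \ref{thm:path} for large $T$, and the fits of Theorem \ref{thm:converse} that lie near a well, for small $\zeta$.
\end{corollary}

\begin{proof}
By compactness it suffices to consider profiles that converge to that of one regular solution. Under the limit law, the condition defining $\hat S$ is $|\Theta|>\lambda/b$, and its boundary has probability zero. So the left side of \eqref{df}, which is convex in $x>\lambda\gamma$, converges pointwise to
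\[
\varphi(x)=x+\alpha\E\frac{x\,\mathbf 1\{|\Theta|>\lambda/b\}}{x-\kappa(P_b(\Theta))} .
\]
By \eqref{scalar}, $\varphi(b)=1$ and $\varphi'(b)=(1-A)/b>0$. Hence the largest root exists and converges to $b$. The claims follow from the limits in the profile and the identity $\eps'X(\hat\beta-\bo)=\|\eps\|^2-\eps'r$.
\end{proof}

\noindent{\bf Remarks}

\medskip\noindent$\bullet$~~The first bound says that \eqref{df} estimates the covariance between noise and fit. The second says that minimizing $\|r\|^2/(1-\mathit{df}/n)^2$ over the path of Theorem \ref{thm:path} selects a fit within $2\delta'$ of the best prediction error on that path. No refitting and no knowledge of $\sigma$ are needed.

\medskip\noindent$\bullet$~~By the same argument, $n^{-1}\sum_{j\in\hat S}\hat b^2/(\hat b-\kappa(\hat\beta_j))^2$ estimates $A$. The approach to the boundaries $A=1$ and $b=\lambda\gamma$ can therefore be monitored along the path.

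\section{Discussion}

Under Gaussian design, the wells available to a steady estimator are described exactly by the regular solutions of \eqref{scalar}. One weighted lasso per grid point reaches all of those that are connected to the lasso.

The results have limits. They assume independent Gaussian covariates, and they concern wells with bounded fourth moment. We have not shown that the original fixed-$\gamma$ algorithm, started from the null model, enters the well without a warm-up. Nor does Theorem \ref{thm:converse} say that fits beyond the threshold predict badly. It says that a steady estimator cannot be a stable minimizer there, so the risk of a one-step path in that region needs a different theory.

\end{document}
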